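\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{thm-restate}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A sublinear upper bound on the extension complexity\\
of a Gomory corner polyhedron in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-dimensional Gomory corner polyhedron with lattice determinant $\delta$
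can have on the order of $(\log\delta)^{n-1}$ vertices. We prove that, for fixed
$n\geq2$ and $\eps>0$, it is a projection of a polyhedron defined by
\[
 O\bigl((\log\delta)^{\frac{n-1}{n+1}+\eps}\bigr)
\]
linear inequalities. Thus, in every fixed dimension, the number of inequalities
needed is sublinear in the encoding length. An analogous bound, with an extra
factor $m^{\lfloor n/2\rfloor}$, holds for the integer hull of a pointed rational
polyhedron with $m$ constraints. Some corner polyhedra need
$\Omega((\log\delta)^{1/3})$ inequalities, so for $n=2$ the exponent is optimal
up to $\eps$.
\end{abstract}

\section{Introduction}

Let $L\subseteq\ZZ^n$ be a lattice of rank $n$ and determinant $\delta$, and let
$b\in\ZZ^n\setminus L$. The associated \emph{Gomory corner polyhedron} is
$\conv(G)$, where
\[
 G=(b+L)\cap\RR^n_{\geq0}.
\]
These polyhedra arise as relaxations of integer programs \cite{Gomory}, and
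their facets are a basic source of cutting planes. Their complexity is
traditionally measured by counting faces. For vertices the answer is classical.

\begin{theorem}[Shevchenko, Veselov; see \cite{Shevchenko,Zolotykh}]\label{thm:vertices}
For fixed $n$, the polyhedron $\conv(G)$ has $O((\log\delta)^{n-1})$ vertices,
and this order is attained.
\end{theorem}

Chirkov, Veselov, Gribanov, Malyshev and Zolotykh \cite{CVGMZ} recently bounded
the number of edges by $2n6^n(1+\log_2 2\delta)^{2n-3}$. For facets,
Theorem~\ref{thm:vertices} and the upper bound theorem give the exponent
$(n-1)\lfloor n/2\rfloor$.

A linear description may also use additional variables. The \emph{extension
complexity} $\xc(P)$ of a polyhedron $P$ is the least number of inequalities
defining a polyhedron of which $P$ is an affine image; equations are not
counted. Gomory's shortest-path model gives $\xc(\conv G)=O(n\delta)$, and
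listing the vertices gives $O((\log\delta)^{n-1})$. For $n=2$, Shitov's theorem
on polygons \cite{Shitov} improves this to $O((\log\delta)^{2/3})$. These are the
best published bounds that we know. Our \emph{main result} brings the exponent
below one in every dimension.

\begin{restatable}{theorem}{ThMain}\label{thm:main}
For fixed $n\geq2$ and $\eps>0$, every $n$-dimensional Gomory corner polyhedron
with determinant $\delta$ satisfies
\[
 \xc(\conv G)=O_{n,\eps}\bigl((\log\delta)^{\frac{n-1}{n+1}+\eps}\bigr).
\]
\end{restatable}

Section~\ref{sec:upper} contains the proof. The theorem concerns only the number
of inequalities. The coefficients are real, the constants are very large, and we
claim nothing about the time needed to construct the formulation.
Section~\ref{sec:lower} gives a lower bound with exponent $1/3$. The two
exponents agree up to $\eps$ for $n=2$; for $n\geq3$ a gap remains.

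\subsection{Motivation}

The programme proposed in \cite{CVGMZ} is to obtain strong estimates for corner
polyhedra and then carry them over to the integer hull $P_I=\conv(P\cap\ZZ^n)$ of
\[
 P=\{x\in\RR^n:Ax\leq b\},\qquad A\in\ZZ^{m\times n},\quad b\in\ZZ^m,\quad
 \operatorname{rank}A=n.
\]
Suppose that the entries of $A$ and $b$ have at most $\ell$ bits, and let
$\Delta$ be the largest absolute value of an $n\times n$ minor of $A$. For fixed
$n$, the number of vertices of $P_I$ is $O(m^{\lfloor n/2\rfloor}\ell^{n-1})$
and also $O(m^n(1+\log\Delta)^{n-1})$; see \cite{CHKM,Zolotykh,CVGMZ}. The
exponent $n-1$ cannot be lowered \cite{BHL}. For linear descriptions it can.

\begin{theorem}\label{thm:general}
For fixed $n\geq2$ and $\eps>0$, and $P$ as above,
\[
 \xc(P_I)=O_{n,\eps}\bigl(m^{\lfloor n/2\rfloor}\,\ell^{\frac{n-1}{n+1}+\eps}\bigr)
 \quad\text{and}\quad
 \xc(P_I)=O_{n,\eps}\bigl(m^{n}(1+\log\Delta)^{\frac{n-1}{n+1}+\eps}\bigr).
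\]
\end{theorem}

Lenstra's algorithm \cite{Lenstra} optimizes over $P_I$ in time polynomial in the
input length, with an exponent independent of $n$. Theorem~\ref{thm:general} is a
polyhedral counterpart, as far as the dependence on $\ell$ is concerned. The
closest earlier results are of three kinds. Cevallos, Weltge and Zenklusen
\cite{CWZ} use the flatness theorem to construct small \emph{approximate}
formulations. Eisenbrand and Rothvoss \cite{ER} give exact formulations whose
size depends on the magnitude of the entries of $A$. Kwan, Sauermann and Zhao
\cite{KSZ} show that for random polytopes of fixed dimension the extension
complexity is about the square root of the number of vertices.

Here is where our exponent comes from. Group the vertices by the logarithms of
their coordinates, rounded to multiples of $H$. The argument with diagonal chains
of boxes, used for edges in \cite{CVGMZ}, shows that $O((\ell/H)^{n-1})$ groups
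occur. A system of $H$ inequalities has room for about $H^2$ real coefficients.
If $H=\ell^{(n-1)/(n+1)}$, this is enough to store one reduced lattice basis per
group. Within a group, a vertex can be recomputed from that basis by a Boolean
circuit with about $H$ gates.

The difficulty is that the linear relaxation of a circuit is reliable only near
integral inputs. We show that a point violating a valid inequality forces
certain inputs to be almost integral. These inputs determine a lattice
hyperplane. We restrict the inequality to it and repeat.

Several tools are borrowed. Error propagation through a relaxed circuit appears
in the work of Hrube\v s \cite{HrubesEps}. The folding in Lemma~\ref{lem:fold}
comes from \cite{BTN,KP,HrubesDist}, and we use Sonnevend's analytic centre
\cite{Sonnevend}. The lower bound adapts the counting arguments of
\cite{FRT,HrubesRandom}.

\subsection{Notation and definitions}

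Logarithms are binary, and $[\,\cdot\,]$ is the indicator of a condition.
Inequalities and absolute values of vectors are coordinatewise. For $y>0$, we
write $|f|_y=\sum_i|f_i|y_i$, and $\dist_y$ is the distance in this norm.

For a norm $N$ on $\RR^r$, let $\lambda_k(N)$ be the successive minima of
$\ZZ^r$, and let $\det N$ be the reciprocal of the volume of the unit ball. Up to
constants depending on $r$, Minkowski's theorem gives
$\det N\asymp\prod_k\lambda_k(N)$. Approximation by ellipsoids shows that, for
$C\geq1$,
\begin{equation}\label{eq:norms}
 N\leq CN'\ \text{ and }\ \det N'\leq C\det N
 \quad\Longrightarrow\quad N'\leq O_r(C^r)\,N .
\end{equation}
A basis $w_1,\dots,w_r$ of $\ZZ^r$ is \emph{reduced} for $N$ if
$N(w_k)\asymp\lambda_k(N)$ and $N(\sum x_kw_k)\asymp\max_k|x_k|N(w_k)$ for all
real $x$. We use the following known results.
\begin{itemize}
\item A convex body in $\RR^r$ without integer points has width $O_r(1)$ in some
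nonzero integer direction (the flatness theorem \cite[Section VII.8]{Barvinok}).
\item Addition, comparison, shifting, multiplication and division with remainder
of $s$-bit integers have circuits of size $s\log^{O(1)}s$ and depth
$\log^{O(1)}s$ \cite{SS,RT}.
\item In fixed dimension, extended greatest common divisors (hence Hermite normal
forms) and reduced bases for $s$-bit data take $s\log^{O(1)}s$ bit operations
\cite{Schoenhage,EisenbrandRote,NSV}. They therefore have circuits of this size
\cite{PF}.
\end{itemize}

\section{A lower bound on the extension complexity}\label{sec:lower}

\begin{proposition}\label{prop:lower}
For every $n\geq2$ there are $n$-dimensional corner polyhedra with arbitrarily
large $\delta$ and $\xc(\conv G)=\Omega((\log\delta)^{1/3})$.
\end{proposition}

\begin{proof}
By taking products with $\ZZ^{n-2}$, we may assume that $n=2$. Let $s\geq3$ and
$a_1,\dots,a_s\in\{3,4\}$. Define $u_0,\dots,u_{s+1}\in\ZZ^2$ by
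\[
 u_{j-1}+u_{j+1}=a_ju_j\qquad(1\leq j\leq s),
\]
where the first coordinates of $u_0,u_1$ and the second coordinates of
$u_{s+1},u_s$ are $0,1$, respectively. Any two consecutive vectors form a basis
of the same lattice $L$, whose determinant lies in $[2^s,4^s]$. Every positive
point of $L$ is a nonnegative integer combination of two consecutive vectors, so
it dominates one of $u_1,\dots,u_s$. The slopes of the segments $[u_j,u_{j+1}]$
are negative and strictly increasing. Hence, for $b=-\one$, the vertices of
$\conv(G)$ are the points $u_j-\one$ with $1\leq j\leq s$.

Suppose that all these polygons have extension complexity at most $t$. Then each
$\conv(G)+\one$ is an affine image of a polyhedron $\{y\in\RR^t_{\geq0}:By=f\}$,
where $B$ has full row rank. This representation has $O(t^2)$ real parameters,
and every vertex is the image of a basic feasible solution. After clearing
denominators, the signs of $2^{O(t)}$ polynomials of degree $O(t)$ in the
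parameters determine:
\begin{itemize}
\item which sets of columns are feasible bases;
\item the order of the coordinates of their images and the orientation of each
triple of images;
\item which triples of images satisfy $x+x''=3x'$.
\end{itemize}
These signs therefore determine $a_2,\dots,a_{s-1}$. By Warren's theorem
\cite{Warren,PR}, $k$ polynomials of degree $e$ in $p$ variables have $O(ke)^p$
sign patterns. Thus $2^{s-2}\leq2^{O(t^3)}$.
\end{proof}

\section{An upper bound on the extension complexity (proof of Theorem~\ref{thm:main})}
\label{sec:upper}

Both upper bounds will follow from the case of a simplex. We prove that case
through a series of lemmas and deduce the theorems in Section~\ref{sec:end}.

\begin{proposition}\label{prop:simplex}
Fix $n\geq2$ and $\eps>0$. If an $n$-dimensional simplex $P=\{x:Ax\leq b\}$ is
given by $n+1$ inequalities with $\ell$-bit integer coefficients, then
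$\xc(P_I)=O_{n,\eps}(\ell^{\frac{n-1}{n+1}+\eps})$.
\end{proposition}

Put $d=n+1$, fix a large integer $R$, and let $\ell$ be sufficiently large. The
letter $c$ and the symbols $O$ and $\asymp$ hide constants depending on $n$ and
$R$. The one exception is the exponent $O(1/R)$, whose constant depends only on
$n$. The letter $\Lambda$ stands for a quantity $2^{(\log\ell)^{O(1)}}$. Both $c$
and $\Lambda$ may change from line to line. Set
\[
 H_j=2^{\lceil(1-j/R)\frac{n-1}{n+1}\log\ell\rceil}\quad(0\leq j\leq R),\qquad
 H=H_0,\qquad K=2^{\lceil\sqrt{\log\ell}\rceil}.
\]
We write $x\ll y$ if $y/x\geq K^{1/c}$. In that case $x\log\Lambda=o(y)$.

\subsection{Boxes}

The map $(x_0,x)\mapsto(2b+\one)x_0-2Ax$ sends $\ZZ^d$ onto a lattice $\Gamma$ of
rank $d$. The coordinate $x_0$ becomes a vector $\phi>0$ of the dual lattice
$\Gamma^\vee$. The integer points of $P$, which we may assume to exist,
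correspond to
\[
 X=\{y\in\Gamma:y\geq0,\ \phi\cdot y=1\}.
\]
All coordinates of these points lie in $[1,2^{O(\ell)}]$. Let $\Omega_0$ be the
vertex set of $\conv X$.

\begin{lemma}\label{lem:boxes}
The vector $(\lfloor(\log v_i)/H\rfloor)_{i\leq d}$ takes $O(H^2)$ values as $v$
ranges over $\Omega_0$.
\end{lemma}

\begin{proof}
Each $v$ has an index $i$ with $1/d\leq\phi_iv_i\leq1$. Fix $i$ and
$\lfloor\log v_i\rfloor$, for which there are $O(1)$ choices. If two such vertices
satisfy $u_k\leq v_k$ for all $k\neq i$, then $2v-u\in X$, and so $u=v$. Hence, in
the grid of boxes for the other $n$ coordinates, each line parallel to $\one$
contains at most one occupied box. There are $O((\ell/H)^{n-1})=O(H^2)$ such lines.
\end{proof}

\subsection{Means, registers and transcripts}\label{sec:means}

A \emph{mean} on a finite set $\Omega$ is a linear functional $\E$ on $\RR^\Omega$
with $\E1=1$. It need not be positive. We write $\PP$ for the mean of an
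indicator. To \emph{impose} an inequality $f\leq g$, which must hold pointwise on
some $\Omega\subseteq\Omega_0$, is to require $\E(1_\Omega(g-f))\geq0$ of a mean on
$\Omega_0$. Pointwise linear identities hold for every mean and cost nothing.

The means that satisfy all imposed inequalities form a polyhedron. Its image
under $\E\mapsto\E v$ contains $\conv X$, because evaluation at a vertex is
feasible. We shall suppose that a feasible mean has $\E v\notin\conv X$ and reach
a contradiction in boundedly many steps, imposing inequalities as we need them.

At each step we have a \emph{class} $\Omega\subseteq\Omega_0$, a mean $\E$ on it,
and some \emph{registers}. A register is a bit string $z$ depending on
$v\in\Omega$, together with a constant string $z^*$, its \emph{guess}. The
\emph{error} is
\[
 \eta=\sum\PP[z_i\neq z_i^*],
\]
where the sum runs over all bits of all registers. We maintain an inequality
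\begin{equation}\label{eq:credit}
 \sum_k c_k\,\E\xi_k+2^M\eta<1,
\end{equation}
with boundedly many functions $\xi_k>0$ and numbers $c_k\geq0$, to be specified in
Section~\ref{sec:positions}. We call $M$ the \emph{credit}. It may be lowered at
will and will always be at least $K$, so $\Lambda\eta<1/2$. On every class we
impose $\xi_k\geq0$ and $0\leq z_i\leq1$. There are four basic moves.

\emph{Compute.} Apply a circuit of size $\ell^{O(1)}$ and depth $\tau$ to
registers, and the same circuit to their guesses. The outputs become registers.
For each gate $x\circ y$ and all bits $a,a'$, impose
$[x\circ y\neq a\circ a']\leq[x\neq a]+[y\neq a']$. Every output then has error at
most $2^\tau\eta$, so the move costs $\tau+O(\log\ell)$ credit. In particular,
integer arithmetic costs $\log\Lambda$.

\emph{Split.} Partition $\Omega$. The left side of \eqref{eq:credit} is $\E\Psi$
for a function $\Psi$, so some part $\Omega'$ has
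$0\leq\E(1_{\Omega'}\Psi)<\E1_{\Omega'}$. Continue on $\Omega'$ with the mean
$f\mapsto\E(1_{\Omega'}f)/\E1_{\Omega'}$. It satisfies \eqref{eq:credit} and all
inequalities imposed on subsets of $\Omega'$.

\emph{Test.} Split according to a register bit. Since $\eta<1$, its constant value
on the new class equals its guess. Thus a tested property holds for the guesses
if and only if it holds throughout the class.

\emph{Announce.} Choose an item from a prescribed finite list, in a way that may
depend on $\E$.

The \emph{transcript} is the sequence of chosen parts and announced items. The
class, the functions on it, the circuits and the imposed inequalities depend only
on the transcript, never on the guesses. The formulation consists of the
inequalities imposed along \emph{all} transcripts. A branch ends once it has been
shown impossible or an assertion about its class fails.

\subsection{Real numbers and tables}

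For an integer $x\in[0,2^s)$, put $x_s=x$ and, for $j=s,\dots,1$,
\[
 \side_j(x)=[x_j\geq2^{j-1}],\quad \rho_j(x)=|x_j-2^{j-1}+\tfrac12|,\quad
 x_{j-1}=\min(x_j,\,2^j-1-x_j).
\]
The map $x\mapsto(\side_j(x))_j$ is a bijection onto $\{0,1\}^s$.

\begin{lemma}\label{lem:fold}
Let $(\psi(y),\chi(y))$ be $(y^2,2y)$ or
$(\lambda^y+\lambda^{-y}-2,\ \lambda^y-\lambda^{-y})$ with $\lambda>1$. For all
integers $x,a\in[0,2^s)$,
\[
 \psi(x-a)=\sum_{j=1}^s[\side_j(x)\neq\side_j(a)]\,\chi(\rho_j(x))\,\chi(\rho_j(a)).
\]
\end{lemma}

\begin{proof}
The $j$th term equals $\psi(x_j-a_j)-\psi(x_{j-1}-a_{j-1})$, because $\psi$ is even
and $\psi(p+q)-\psi(p-q)=\chi(p)\chi(q)$.
\end{proof}

We also use real functions $x$ on $\Omega$ with guesses $x^*\in\RR$. Arithmetic is
applied to functions and guesses simultaneously, and it is exact. Call $x$
\emph{tame} if $|x|,|x^*|\leq\Lambda$ and the following holds on the present class
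and all later ones: for any function $u$ with $|u|\leq1$, we can impose
$H\ell^{o(1)}$ inequalities that imply
\[
 |\E(u(x-x^*))|\leq\Lambda\eta .
\]
A bit $z$ is tame: impose $\pm u(z-a)\leq[z\neq a]$ for $a=0,1$. Hence so is a
register holding a binary fraction in $[-1,1]$ with $O(KH)$ digits. Sums and
products of boundedly many tame numbers are tame, and so is $1/x$ if $x$ is tame
and $|x|,|x^*|\geq1/\Lambda$. This follows from
\[
 xy-x^*y^*=(x-x^*)y+x^*(y-y^*),\qquad \frac1x-\frac1{x^*}=-\frac{x-x^*}{xx^*}.
\]
If $0<\rho\leq1$ is a constant and $e\geq0$ is an integer register of $O(\log\ell)$
bits, then $\rho^e$ is tame. To see this, replace the bits of $e$ by their guesses
one at a time; all partial products lie in $[0,1]$.

A \emph{float of precision $Q$}, where $H\leq Q\leq KH$, is a number
\[
 x=2^e(\mu+2^{-Q}\theta).
\]
Here $e$ is an integer register of $O(\log\ell)$ bits, $\theta$ is tame, and $\mu$
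is a binary fraction with $O(KH)$ digits. We require
$\frac12\leq|\mu|,|\mu^*|\leq1$ and that $\mu$ has the sign of $\mu^*$ throughout
the class. Zero, with guess zero, also counts as a float.

\begin{lemma}\label{lem:floats}
\begin{enumerate}
\item[(a)] Products and quotients of floats of precision $Q$ are floats of
precision $Q$. If boundedly many such floats satisfy
$|\sum x_i|\geq2^{-F}\sum|x_i|$ on $\Omega$, where $Q-F\geq H$, then $\sum x_i$ is
a float of precision $Q-F$. These operations use only integer arithmetic and
boundedly many tests.
\item[(b)] If $\omega>0$ is a float and $0\leq u\leq1$, we can impose
$H\ell^{o(1)}$ inequalities that imply
$\E(u\omega)\geq\omega^*(\E u-\Lambda\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product or quotient, operate on the fractions $\mu$ to $Q$ places. What
remains is $2^{-Q}$ times a tame number. For a sum, shift all terms to the largest
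exponent $e$. The digits of a term beyond place $Q$ form a binary fraction times
$2^{-Q}2^{-e'}$, where $e'\geq0$ is a register. So the sum is
$2^e(\mu+2^{-Q}\theta)$ with $\theta$ tame and $|\mu|\geq2^{-F}/c$ on $\Omega$. Test
this inequality and the sign of $\mu$, and renormalize.

(b) Write $\omega=2^e\nu$, where $\nu\in[\frac14,2]$ is tame. After scaling
$\omega$ by a constant, $0\leq e,e^*<2^s$ with $s=O(\log\ell)$. Put $y=e-e^*$. For
$\lambda>1$,
\[
 (\lambda^{2y}-1)-2(\lambda^y-1)=\lambda^{-e^*}\lambda^e(\lambda^y+\lambda^{-y}-2).
\]
Impose $u\nu\lambda^e\chi(\rho_j(e))[\side_j(e)=a]\geq0$ for all $j\leq s$, both
bits $a$, and $\lambda=2^{1/2},2^{1/4},\dots,2^{1/2^s}$. Lemma~\ref{lem:fold} gives
\[
 \E(u\nu(2^y-1))\geq2^s\,\E(u\nu(2^{y/2^s}-1))\geq-\Lambda\eta,
\]
where the last step uses that $2^{e/2^s}$ is tame. Finally,
$\E(u\nu)\geq\nu^*\E u-\Lambda\eta$.
\end{proof}

\begin{lemma}\label{lem:lookup}
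Let a register $t$ of $O(\log\ell)$ bits take $O(H^2)$ values on $\Omega$, and let
$Z$ be any function of these values. After a split into $O(\log\ell)$ parts, $t^*$
is a value taken on the class. Moreover, with the guess $Z(t^*)$:
\begin{enumerate}
\item[(a)] if $Z$ is real and $|Z|\leq1$, then $Z(t)$ is tame;
\item[(b)] if $Z$ is a string of $s=O(KH)$ bits, then $Z(t)$ can be made a register
at a cost of $2s+\log\Lambda$ credit.
\end{enumerate}
In particular, a real $Z$ whose nonzero values have size $2^{\pm O(\ell)}$ can be
made a float of precision $Q$ at a cost of $O(Q)$. We impose $H\ell^{o(1)}$
inequalities.
\end{lemma}

\begin{proof}
Choose $h$ with $2^h=O(H)$ and $4^h$ at least twice the number of values. Under a
random $\mathbb F_2$-linear map to $2h$ bits, each value collides with another with
probability at most $1/2$. So some map is injective on at least half of the
values. Repeating on the rest gives $O(\log\ell)$ parts. On the chosen part,
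compute the injective image $(x,y)$ of $t$, where $x$ and $y$ have $h$ bits each.
Regard $Z$ as a function of $(x,y)$, equal to zero on unused pairs, and take
$Z(x^*,y^*)$ as its guess for now.

(a) Let $d_H$ be the Hamming distance. For every $h$-bit string $a$, impose
\begin{gather*}
 \pm u(Z(x,y)-Z(x,a))\leq2d_H(y,a),\\
 \pm u[x=a]\leq[x=a],\qquad [x\neq a]\leq d_H(x,a).
\end{gather*}
The first family bounds the effect of replacing $y$ by $y^*$. The other two bound
the effect of then replacing $x$ by $x^*$, because
\[
 u(Z(x,y^*)-Z(x^*,y^*))=\sum_{a\neq x^*}(Z(a,y^*)-Z(x^*,y^*))\,u[x=a].
\]

(b) Let $z\in[0,2^s)$ be the integer whose sides form the string $Z$. Part (a),
applied to $z/2^s$ and $z^2/4^s$, gives
\[
 \E(z-z^*)^2=\E(z^2-z^{*2})-2z^*\E(z-z^*)\leq4^s\Lambda\eta.
\]
Impose $2\rho_j(z)[\side_j(z)=a]\geq[\side_j(z)=a]\geq0$. By Lemma~\ref{lem:fold},
the error of the string is at most $\E(z-z^*)^2$.

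Finally, apply (b) to the string $(1,t)$ and test that the result equals $(1,t)$.
This shows that $(x^*,y^*)$ is a used pair and that it belongs to the value $t^*$.
To obtain a float, use (b) for a zero flag, the exponent and $Q$ digits, use (a) for
the remainder, and test the flag and the sign.
\end{proof}

\subsection{Learning coordinates and adding equations}\label{sec:positions}

For $\sigma>0$ put
\[
 \pi_\sigma(y)=\frac1{d+1}\sum_i\frac{y_i}{\sigma_i},\qquad
 S_\sigma(y)=\pi_\sigma(y)-\phi\cdot y.
\]
Let $S$ be a linear form on a subspace, negative at some point $y>0$ of that
subspace. Let $\sigma$ maximize $\sum_i\log y_i+\log(-S(y))$ over the positive points
of the subspace with $\phi\cdot y=1$ and $S(y)<0$. Stationarity gives
$\sum_iy_i/\sigma_i+S(y)/S(\sigma)=(d+1)\,\phi\cdot y$. Therefore
\begin{equation}\label{eq:centre}
 S=\gamma S_\sigma\ \text{ on the subspace},\qquad\gamma=(d+1)|S(\sigma)|>0.
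\end{equation}

We now list the data that the argument maintains.
\begin{enumerate}
\item[(P1)] A subspace $V\perp v$ of \emph{equations}, depending on $v\in\Omega$,
and a guess $V^*$ of the same dimension.
\item[(P2)] Nonzero vectors $p_k\geq0$ of floats with $p_k\perp V$,
$p_k^*\perp V^*$ and $v=\sum_k\xi_kp_k$, such that
\begin{equation}\label{eq:fat}
 \dist_v(w,V)\leq c\sum_k\xi_k|w\cdot p_k|\qquad(w\in\RR^d,\ v\in\Omega).
\end{equation}
\item[(P3)] A point $\sigma>0$ with $\sigma\perp V^*$ and $\phi\cdot\sigma=1$, such
that $S_\sigma\geq0$ on $X\cap V^{*\perp}$.
\item[(P4)] The inequality \eqref{eq:credit} with $c_k=\pi_\sigma(p_k^*)$.
\end{enumerate}
Like the guesses, $\sigma$ is not part of the transcript. To start, impose
$v_i\geq1$. Since $\E v\notin\conv X$, some linear form is nonnegative on $X$ and
negative at $\E v>0$. Take $\sigma$ from \eqref{eq:centre}, let $V=0$ and $\xi_k=v_k$,
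and let the $p_k$ be the unit vectors. There are no registers, so $\eta=0$ and the
credit is arbitrary.

Call an operation \emph{cheap} if it has $\ell^{o(1)}$ possible transcripts, imposes
$H\ell^{O(1/R)}$ inequalities along each, costs at most $\log\Lambda$ credit, and
preserves (P1)--(P4).

\begin{lemma}\label{lem:markov}
If $e$ is an integer register of $O(\log\ell)$ bits and $v_i\geq2^e$ on $\Omega$,
then a cheap operation shows that $2^{e^*}\leq c\sigma_i$.
\end{lemma}

\begin{proof}
Split according to an index $k$ with $\xi_kp_{k,i}\geq v_i/c$, and impose
$\xi_k\geq2^e/(cp_{k,i})$. By Lemma~\ref{lem:floats}(b),
$1>c_k\E\xi_k\geq2^{e^*}/(c\sigma_i)$.
\end{proof}

The next lemma is the source of new inputs. If a product of coordinates is bounded
below, then none of them can be unexpectedly small unless another is unexpectedly
large. Large values are expensive in \eqref{eq:credit}.

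\begin{lemma}\label{lem:learn}
Let $D=O(\ell)$ be a power of two with $M\leq KD$. Let $i_1,\dots,i_r$ be indices,
not necessarily distinct, with $r\leq d$. Let $\Theta$ be an integer register of
$O(\log\ell)$ bits such that
\[
 \sum_s\log v_{i_s}\geq\Theta\ \text{ on }\Omega,\qquad
 \sum_s\log\sigma_{i_s}\leq\Theta^*+cD.
\]
Then a cheap operation creates registers $t_s=D\lfloor(\log v_{i_s})/D\rfloor$ with
$t_s^*=\log\sigma_{i_s}+O(D)$ and $\sum_st_s^*\geq\Theta^*-rD$.
\end{lemma}

\begin{proof}
We create the registers $h\lfloor(\log v_{i_s})/h\rfloor$ for $O(R)$ decreasing
powers of two $h$. The first is so large that these registers vanish, the last is
$D$, and consecutive ratios are at most $\ell^{1/R}$. In one stage, the old values
$t_s$ are replaced by $t_s+h\tau_s$, where the vector $\tau=\tau(v)$ has
$\ell^{O(1/R)}$ possible values. Call a value $a$ \emph{plausible} if
\[
 t_s^*+ha_s\leq\log\sigma_{i_s}+M\ \text{ for all }s,\qquad
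 \sum_s(t_s^*+ha_s)\geq\Theta^*-rh.
\]
Two plausible values differ by at most $cK$ in each coordinate. Split according to
$\tau$ modulo an integer slightly larger than this. At most one value on the class is
then plausible. Call it $\tau^*$, choosing $\tau^*$ arbitrarily if there is none.
Split also according to indices $k(s)$ with $\xi_{k(s)}p_{k(s),i_s}\geq v_{i_s}/c$.
Impose $[\tau=a]\geq0$ and $\xi_k[\tau=a]\geq0$ for all $a$ and $k$.

Let $a$ be implausible. Suppose that the second condition fails. Its unstarred
version is a computable bit that has guess $0$ and equals $1$ when $\tau=a$.
Imposing the latter implication gives $\PP[\tau=a]\leq\Lambda\eta$. Suppose instead
that the first condition fails at $s$. With $k=k(s)$, impose
\[
 \xi_k[\tau=a]\geq[\tau=a]\,2^{t_s+ha_s}/(cp_{k,i_s})
\]
and apply Lemma~\ref{lem:floats}(b). We impose the inequalities of both cases for
all $a$ and $s$. In either case,
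\begin{equation}\label{eq:implausible}
 \PP[\tau=a]\leq\Lambda\eta+c2^{-M}\sum_kc_k\E(\xi_k[\tau=a]).
\end{equation}

For each $k$, announce the bit $z_k$ of $\tau$ that maximizes
$\E(\xi_k[z_k\neq z_k^*])$, and announce $z_k^*$. Multiply $\xi_k$, and divide $p_k$,
by $1-\frac12[z_k\neq z_k^*]$. This preserves (P2) and $p_k^*$. It decreases
$\sum c_k\E\xi_k$ by at least
\[
 \frac1{c\log\ell}\sum_kc_k\E(\xi_k[\tau\neq\tau^*]).
\]
Sum \eqref{eq:implausible} over $a\neq\tau^*$. After $M$ is lowered by
$\log\Lambda$, this decrease and the old term $2^M\eta$ together cover the new error
term. So $\tau$ can be made a register.

At the end, a test gives $\sum t_s^*\geq\Theta^*-rD$, and Lemma~\ref{lem:markov} gives
$t_s^*\leq\log\sigma_{i_s}+c$. Together with the hypothesis on $\sigma$, these imply
$t_s^*=\log\sigma_{i_s}+O(D)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $f$ be a sum of boundedly many vectors of floats, and let $\bar f$ be the sum of
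their absolute values. Suppose that, on $\Omega$,
\[
 f\cdot v=0,\qquad\dist_v(f,V)\geq2^{-F}\,\bar f\cdot v>0,
\]
where $K\leq F\ll Q$ and all floats involved have precision $Q\gg H$. Then a cheap
operation replaces $V$ by $V'=V+\RR f$ and $\sigma$ by a point
$\sigma'\leq(d+1)\sigma$. For some $\gamma\in(0,d+1]$,
\[
 S_\sigma=\gamma S_{\sigma'}\ \text{ on }V'^{*\perp},
\]
and the new credit is $M+\log(1/\gamma)-\log\Lambda$. The precision drops by $O(F)$.
\end{lemma}

\begin{proof}
Put $f_k=f\cdot p_k$ and $\bar f_k=\bar f\cdot p_k$. We first remove excessive
cancellation from the $f_k$. Split according to the index $l$ that maximizes
$\xi_l|f_l|$. By \eqref{eq:fat}, $\xi_l|f_l|\geq2^{-2F}\xi_k\bar f_k$ for every $k$. In
particular, $f_l$ is a float. Split according to the set of $k$ with
$|f_k|<2^{-3F}\bar f_k$. For these $k$, add $a_kp_l$ to $p_k$ and subtract $a_k\xi_k$
from $\xi_l$, where $a_k=2^{1-3F}\bar f_k/|f_l|$. Since
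$a_k\xi_k\leq2^{1-F}\xi_l$, condition (P2) survives. By Lemma~\ref{lem:floats}(a),
every new $f_k$ is a float.

Let $\Phi=\sum_{f_k>0}\xi_kf_k=\sum_{f_k<0}\xi_k|f_k|$. Keep the terms with $f_k=0$.
Replace the others by the terms
\[
 p_{kj}=\frac{p_k}{f_k}+\frac{p_j}{|f_j|},\qquad
 \xi_{kj}=\frac{\xi_kf_k\,\xi_j|f_j|}{\Phi}\qquad(f_k>0>f_j).
\]
The sum is still $v$, and the new vectors are orthogonal to $V'$. Their guesses are
orthogonal to $V'^*=V^*+\RR f^*$. This space is larger than $V^*$ because
$f_l^*\neq0$.

To check \eqref{eq:fat}, put $r_k=w\cdot p_k/f_k$, so that $w\cdot p_{kj}=r_k-r_j$. Let
$k_0$ and $j_0$ be the indices of the largest terms in the two sums defining $\Phi$.
Then $\xi_{kj_0}\asymp\xi_kf_k$ and $\xi_{k_0j}\asymp\xi_j|f_j|$. Apply the old
\eqref{eq:fat} to $w-r_{j_0}f$ and use
$|r_j-r_{j_0}|\leq|r_j-r_{k_0}|+|r_{k_0}-r_{j_0}|$. This gives the new
\eqref{eq:fat}.

Denote the new terms by $\xi'_jp'_j$, scaled so that $\phi\cdot p'_j=1$. Then
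$\sum_j\xi'_j=1$. In terms of the original data,
\[
 p'_j=\sum_ka_{jk}p_k,\qquad\xi_k=\sum_ja_{jk}\xi'_j,
\]
with floats $a_{jk}\geq0$. For each $j$, announce the float $\omega_j$, among $1$ and
the nonzero $a_{jk}$, that minimizes $x_j=\E(\xi'_j\omega_j)/\omega_j^*$. The final
terms are $(\xi'_j\omega_j)(p'_j/\omega_j)$, and $x_j\geq0$. Put
$y=\sum_jx_jp_j'^*$. The choice of $\omega_j$ and Lemma~\ref{lem:floats}(b) give
\[
 0\leq y\leq\sum_k(\E\xi_k)p_k^*,\qquad1-\Lambda\eta\leq\phi\cdot y\leq1.
\]
Hence $S_\sigma(y)<-2^{M-1}\eta$ by \eqref{eq:credit}.

Since $v>0$, we have $\sum_jp_j'^*>0$. So $S_\sigma$ is negative at a positive point
of $V'^{*\perp}$, and \eqref{eq:centre} supplies $\sigma'$ and $\gamma$. The bounds on
them follow from $-1\leq S_\sigma(\sigma')<0$, and (P3) is inherited. Finally,
\[
 \pi_{\sigma'}(y)=\phi\cdot y+S_\sigma(y)/\gamma<1-2^{M-1}\eta/\gamma,
\]
which is the new (P4).
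\end{proof}

\subsection{Blocks}

A \emph{block} is a pair $U\subseteq W$ of subspaces spanned by vectors of
$\Gamma^\vee$, together with a basis that identifies
$(W\cap\Gamma^\vee)/(U\cap\Gamma^\vee)$ with $\ZZ^r$. Our blocks depend on $v$ through
registers, so they have guesses. They always satisfy $U\perp v$. For $w\in\RR^r$ put
\[
 \|w\|_v=\dist_v(w,U),\qquad\|w\|_\sigma=\dist_\sigma(w,U^*).
\]
\emph{Every expression involving $\sigma$ refers to the guessed data.} If $w\in\ZZ^r$
and $\|w\|_v<1$, then $w\cdot v=0$, since $w\cdot v$ is an integer.

A \emph{model} of a block consists of vectors $g_J\in\ZZ^r$ and exponents
$\kappa_{J,i}\in\ZZ\cup\{+\infty\}$ such that
\[
 \|w\|_y\asymp\max_J\beta_J(y)|w\cdot g_J|,\qquad\beta_J(y)=\min_i2^{\kappa_{J,i}}y_i,
\]
both for $y=v\in\Omega$ and for $y=\sigma$. We discard zero vectors $g_J$, and fix the
positions of infinite exponents, by tests. The coordinate functionals give a model
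of $(0,\RR^d)$.

A model restricts to a sublattice. It also passes to the quotient by a lattice vector
$f$. Indeed, with $f_J=f\cdot g_J$, Helly's theorem on the line gives
\[
 \min_\lambda\max_J\beta_J|(w-\lambda f)\cdot g_J|
 =\max_{(f_J,f_{J'})\neq(0,0)}
 \frac{|w\cdot(f_{J'}g_J-f_Jg_{J'})|}{|f_{J'}|/\beta_J+|f_J|/\beta_{J'}},
\]
and the reciprocal of the denominator is
$\asymp\min(\beta_J/|f_{J'}|,\beta_{J'}/|f_J|)$. Each model below arises through at
most $d$ quotients, so its number of vectors is bounded in terms of $n$ alone. For a
vector $e$ with entries in $\ZZ\cup\{-\infty\}$, write
\[
 N_e(w)=\max_J2^{e_J}|w\cdot g_J|.
\]

\begin{lemma}\label{lem:locate}
Consider a block of rank $r\geq1$ with a model. Suppose that the $\kappa_{J,i}$ and the
bit lengths of the $r\times r$ minors of $(g_J)$ are registers of $O(\log\ell)$ bits. Let
$D$ be a power of two with $K\leq D=O(\ell)$ and $M\leq KD$, such that
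\[
 \lambda_1(\|\cdot\|_v)\geq2^{-D}\ \text{ on }\Omega,\qquad
 \lambda_r(\|\cdot\|_\sigma)\leq2^D.
\]
Then a cheap operation produces registers $e,e'$, with entries in
$\frac D8\ZZ\cup\{-\infty\}$, such that:
\begin{enumerate}
\item[(a)] $2^{e_J}\leq\beta_J(v)$ and $N_e/c\leq\|\cdot\|_v\leq c2^{D/8}N_e$ on $\Omega$;
\item[(b)] $N^*_{e'}/c\leq\|\cdot\|_\sigma\leq c2^{D/8}N^*_{e'}$;
\item[(c)] on $\Omega$ and for the guesses, the norms $N_e$ and $N_{e'}$ agree within a
factor $2^{O(D)}$, and their successive minima are $2^{\pm O(D)}$.
\end{enumerate}
The vectors $e,e'$ depend only on the model, the transcript and registers of the form
$D\lfloor(\log v_i)/D\rfloor$.
\end{lemma}

\begin{proof}
By Cramer's rule,
$\det\|\cdot\|_y\asymp\max_{|I|=r}|\det g_I|\prod_{J\in I}\beta_J(y)$. Split according to
a set $I$ that attains this maximum for $v$. For each $J\in I$, announce an index $i(J)$
that attains the minimum in $\beta_J(\sigma)$. Lemma~\ref{lem:learn} applies to these
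indices with
\[
 \Theta=-\lceil\log|\det g_I|\rceil-\sum_{J\in I}\kappa_{J,i(J)}-(r+1)D.
\]
Let $t_J$ be the resulting registers. Put $\alpha_J=t_J+\kappa_{J,i(J)}$ and
$N(w)=\max_{J\in I}2^{\alpha_J}|w\cdot g_J|$.

We have $\alpha_J^*=\log\beta_J(\sigma)+O(D)$ and $\det N^*\geq2^{-O(D)}$. By
\eqref{eq:norms}, $N^*$ and $\|\cdot\|_\sigma$ agree within $2^{O(D)}$, and their
successive minima are $2^{\pm O(D)}$. A test now gives $\det N\leq2^{O(D)}$ on $\Omega$.
For $J\in I$ we have $\log\beta_J(v)\leq\alpha_J+D$, while
$\det\|\cdot\|_v\geq2^{-O(D)}$. The choice of $I$ therefore forces
$\log\beta_J(v)=\alpha_J+O(D)$ for $J\in I$.

For every $J$, Cramer's rule lets us compute a multiple $s_J$ of $D/8$ with
\[
 \max\{|w\cdot g_J|:N(w)\leq1\}=2^{-s_J+O(D)}.
\]
Then $\beta_J(\sigma)\leq2^{s_J^*+O(D)}$. Take a large constant $C$, and split according
to the set of $J$ with $\beta_J(v)\geq2^{s_J+CD}$. By Lemma~\ref{lem:markov}, this set is
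empty. So $\|\cdot\|_v$ and $N$ also agree within $2^{O(D)}$, and their successive
minima are $2^{\pm O(D)}$.

Let $e_J$ be $\log\beta_J(v)$ rounded down to a multiple of $D/8$, or $-\infty$ if this
is below $s_J-CD$. The omitted terms do not affect the norm. The vector $e-s$ has
boundedly many values; split according to it. Define $e'^*$ from $\sigma$ and $s^*$ in
the same way, announce $e'^*-s^*$, and add this vector to $s$ to obtain $e'$. This
proves (a) and (b). Both $N_e$ and $N_{e'}$ agree with $N$ within $2^{O(D)}$, with or
without stars, which proves (c).
\end{proof}

\subsection{Finding the equations}

We now show how to enlarge $V$ again and again. Reducing a basis with $D$-bit entries
costs about $D$ credit, and learning coordinates finely leaves little credit. We
therefore work at $R+1$ levels and do the expensive computations of each level in
advance.

\paragraph{Frames.}
At \emph{level} $j\leq R$ we keep blocks $(U_{i-1},W_i)$ for $0\leq i\leq j$, called
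\emph{frames}, and a further space $U_j$. On the class and for the guesses,
\[
 0=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_j\subseteq V\subseteq W_j
 \subseteq\dots\subseteq W_0=\RR^d,\qquad\phi\in W_j.
\]
Frame $0$ has \emph{scale} $D_0=\ell$. Frame $i\geq1$ has a scale $D_i$ and a
\emph{margin} $Y_i$, with $H_{i-1}\leq D_i\ll Y_i\leq KH_{i-1}$. We maintain two
conditions.
\begin{enumerate}
\item[(F1)] Frame $i$ has a model with $O(D_i)$-bit vectors, and both $\|w\|_v$ and
$\|w\|_\sigma$ equal $2^{\pm O(D_i)}\|w\|_\infty$.
\item[(F2)] For $i\geq1$, every $w\in\Gamma^\vee\cap(W_{i-1}^*\setminus W_i^*)$ has
$\dist_\sigma(w,W_i^*)\geq2^{Y_i/2}$.
\end{enumerate}
For frame $0$, condition (F1) follows from $1/c\leq\sigma_i\leq1/\phi_i$, where the
lower bound is Lemma~\ref{lem:markov}.

\paragraph{Storage.}
The blocks used at level $0$ have $O(\ell)$-bit descriptions, which are too long for
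registers. However, they will depend only on the transcript and on boundedly many
registers $D\lfloor(\log v_i)/D\rfloor$ with $D\geq H$. By Lemma~\ref{lem:boxes}, these
registers jointly take $O(H^2)$ values. So Lemma~\ref{lem:lookup} provides any short
piece of data about these blocks.

We write $V=U_0+\spn\mathcal E$ for a bounded list $\mathcal E\subset\Gamma^\vee$. The
vectors of $\mathcal E\cup\{\phi\}$ are called \emph{marked}. They are stored by their
coordinates in the \emph{base block}, which is the block most recently produced at
level $0$. When $j\geq1$, the base block is frame $1$. When $j=0$, its basis vectors
also count as marked. Initially there is no base block and only $\phi$ is marked.

When frame $i\geq1$ is created, we set $U_i=V$ and build a \emph{table}. Its input is
the model of the frame and the coordinates of the marked vectors in it, $O(D_i)$ bits
in all. While the frame lasts, the work at level $i$ consists of $O_n(1)$ operations of
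the following kinds: take a quotient, reduce a basis for some $N_e$, drop a basis
vector, round a model. The finite entries of $e$ will be $O(D_i)$ in absolute value,
and they will be multiples of $H_i/8$ (integers if $i=R$). There are thus
$\ell^{O(1/R)}$ possible sequences of instructions.

We compute the results of all these sequences in parallel, with a failure flag for
meaningless ones. This takes $H\ell^{O(1/R)}$ gates and costs $D_i\log^{O(1)}\ell$
credit, once. Afterwards, selecting a result and testing its flag is cheap. The
results include the matrices that convert coordinates between consecutive frames.
Equations found at deeper levels never enter the computations of level $i$.

\paragraph{Windows.}
Each level $j<R$ has a \emph{window} $[T^-,T^+]$ with $T^-\ll T^+$. It equals
$[H_j,KH_j]$ when frame $j$ is created, and later it only shrinks. Whenever work starts
or resumes at level $j<R$, we shall have:
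\begin{enumerate}
\item[(F3)] $M\geq T^+$, and every marked vector $w$ has
$\dist_\sigma(w,U_j^*)\leq2^{T^-}$.
\end{enumerate}
At that moment we lower $M$ to $T^+$ and choose, by a fixed rule, powers of two
\[
 T^-\ll T_1\ll\dots\ll T_{d+1}\ll T^+.
\]

\begin{lemma}\label{lem:descent}
At a level $j<R$, we can enlarge $U_j$ by vectors orthogonal to $v$ and produce a block
$(U_j,W')$ of some rank $r\geq1$, with $W'\subseteq W_j$, such that:
\begin{enumerate}
\item[(a)] it satisfies (F1) with scale $T_r$;
\item[(b)] every $w\in\Gamma^\vee\cap(W_j^*\setminus W'^*)$ has
$\dist_\sigma(w,W'^*)\geq2^{T_{r+1}/2}$;
\item[(c)] the marked vectors lie in $W'$ and have $O(T_r)$-bit coordinates.
\end{enumerate}
The operation is cheap, except that it may cost $O(T_r)$ credit.
\end{lemma}

\begin{proof}
Start with the block $(U_j,W_j)$ and repeat the following while the rank $r$ is
positive. By a split and an announcement, fix the least power of two $D\geq T_r$ with
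$\lambda_1(\|\cdot\|_v)\geq2^{-D}$ and $\lambda_r(\|\cdot\|_\sigma)\leq2^D$, and fix
which of the three cases below occurs. Apply Lemma~\ref{lem:locate}.
\begin{itemize}
\item If $D=T_r$, pass to a reduced basis for $N_e$ and stop.
\item If $D>T_r$ and $\lambda_1(\|\cdot\|_v)<2^{-D/2}$, reduce the basis for $N_e$. Its
first vector has $\|w_1\|_v\leq c2^{D/8-D/2}<1$, so it is orthogonal to $v$. Add it to
$U_j$.
\item Otherwise, $D\geq2T_r$ and $\lambda_r(\|\cdot\|_\sigma)>2^{D/2}$. Reduce the basis
for $N_{e'}$ and drop its last vector. Every lattice vector lost in this way is at
$\sigma$-distance at least $2^{3D/8}/c\geq2^{T_r/2}$ from the remaining subspace.
\end{itemize}
By (F1) and induction, all these blocks are related to frame $j$ by $O(D_j)$-bit
matrices. Hence $D$ and the finite entries of $e,e'$ are $O(D_j)$, as the storage scheme
requires.

The last case gives (b). By (F3), it never loses a marked vector. This holds for the
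guesses and, after tests, on the class. Since $\phi\cdot v=1$, the rank cannot reach
zero. So the loop stops in the first case. By Lemma~\ref{lem:locate}, both norms are then
$2^{\pm O(T_r)}\|\cdot\|_\infty$, and so is $N_e^*$.

Round each $g_J$ to a power of two times an $O(T_r)$-bit vector, with relative error
$2^{-CT_r}$ for a large constant $C$. Absorb the power of two into $\kappa$. The change
is negligible for every norm in the stated range, so (a) holds. Finally, (a) and (F3)
bound the coordinates of the marked vectors, and tests transfer the bounds to the class.
At level $0$, we look up the new model, the coordinates of $\phi$, and those of the old
basis vectors. The latter give the new coordinates of $\mathcal E$, and the new block
becomes the base block.
\end{proof}

After applying Lemma~\ref{lem:descent}, we replace the window by one with
$T_r\ll T^-\ll T^+\ll T_{r+1}$. If $j\geq1$, we append lifts of the new vectors of $U_j$
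to $\mathcal E$. We do the same with the vector found by the next lemma. At level $R$ we
always have $U_R=V$ before that lemma is applied.

\begin{lemma}\label{lem:bottom}
At level $R$, we can enlarge $U_R$ by a lattice vector of $W_R\setminus V$ that is
orthogonal to $v$. The operation is cheap, except that it has $\ell^{O(1/R)}$
transcripts.
\end{lemma}

\begin{proof}
Consider the block $(V,W_R)$. On the class, $\phi$ is primitive in its lattice, since
$\phi\cdot v=1$. The table records primitivity, and a test transfers it to the guess. So
$\phi$ takes the value $1$ on $\Gamma\cap V^{*\perp}$. By (P3), the set
\[
 \{y\perp V^*:\ \phi\cdot y=1,\ |y-\sigma|\leq\sigma/(2d)\}
\]
contains no point of $\Gamma$. Hence it has positive dimension, and the flatness theorem
gives $w\in\Gamma^\vee\setminus(V^*+\RR\phi)$ of bounded width on it. Subtract an integer
multiple of $\phi$ so that $|w\cdot\sigma|\leq1$. Then
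\[
 \dist_\sigma(w,V^*)=\max\{w\cdot z:z\perp V^*,\ |z|\leq\sigma\}\leq c.
\]
By (F2), $w\in W_R^*$. As $|\phi|_\sigma=1$, the block has
$\lambda_2(\|\cdot\|_\sigma)\leq c$.

Split according to the numbers $e_J=\lfloor\log\beta_J(v)\rfloor$, replacing those below
$-CD_R$ by $-\infty$ for a large constant $C$. There are $\ell^{O(1/R)}$ parts, and
$N_e\asymp\|\cdot\|_v$. Lemma~\ref{lem:markov} gives $N_e^*\leq c\|\cdot\|_\sigma$. So
the first two vectors $w_1,w_2$ of a reduced basis for $N_e$ have bounded norm for the
guesses and, after a test, on the class. Split according to the bounded integers
$w_1\cdot v$ and $w_2\cdot v$. A fixed nonzero integer combination of $w_1$ and $w_2$ is
then orthogonal to $v$.
\end{proof}

\begin{lemma}\label{lem:enlarge}
Suppose that, after Lemma~\ref{lem:descent} or~\ref{lem:bottom}, the space $V'=V+U_j$ is
larger than $V$. Then at most $d$ applications of Lemma~\ref{lem:cut} replace $V$ by
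$V'$. Let $\gamma$ be the product of their factors. Condition (F1) is preserved, and (F2)
is preserved for every frame $i$ such that $\gamma\geq2^{-Y_i/(4d)}$ in all enlargements
since its creation.
\end{lemma}

\begin{proof}
Each time a base block $(U_0,W')$ is produced, we prepare it as follows. Let $D$ be its
scale. Split according to a set $B$ of coordinates that maximizes
$|\det Z_B|\prod_{i\in B}v_i$, where the rows of $Z$ form a basis of $U_0$. Take the basis
$f^{(i)}$, $i\in B$, of $U_0$ that is the identity on $B$. By Cramer's rule,
$|f^{(i)}_k|v_k\leq v_i$. Consequently, $|w|_v\asymp\dist_v(w,U_0)$ for every $w$ that
vanishes on $B$. Represent the basis of the base block by such vectors.

Look up the entries of all these vectors as floats of precision $Q=T_{d+1}$. This costs
$O(T_{d+1})$ credit at level $0$. The windows of level $0$ are nested, and each cut will
lose only $O(D)$ digits, where $D\ll Q$. So every float in use has precision at least half
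the latest $Q$.

By tests, choose vectors of $\mathcal E$ that complete the $f^{(i)}$ to a basis of $V'$.
Each basis vector $f$ is a sum of vectors of floats, as in Lemma~\ref{lem:cut}. For real
coefficients $x_f$,
\[
 \Bigl|\sum_f x_ff\Bigr|_v\geq2^{-O(D)}\max_f|x_f|\,\bar f\cdot v.
\]
Indeed, the coordinates in $B$ control the coefficients of the $f^{(i)}$. Condition (F1)
for the base block controls the others, because they multiply independent integer vectors
with $O(D)$ bits. It follows that, for any proper subspace of $V'$, some $f$ is at
distance at least $2^{-O(D)}\bar f\cdot v$ from it. Split according to this $f$, apply
Lemma~\ref{lem:cut}, and repeat. The dimensions of $V$ and $V^*$ grow together, so they
reach $V'$ and $V'^*$.

Let $\sigma'$ be the new point. The upper bounds in (F1) persist, since
$\sigma'\leq c\sigma$. For the lower bounds, proceed by induction on $i$. Frame $i\geq1$
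was produced with registers satisfying $2^{e_J}\leq\beta_J(v)$ in its unrounded model.
Lemma~\ref{lem:markov} gives $2^{e_J^*}\leq c\beta_J(\sigma')$, and hence
$\|w\|_{\sigma'}\geq N_e^*(w)/c\geq2^{-O(D_i)}\|w\|_\infty$. The rounding therefore
remains negligible, and (F1) holds.

Finally, let $\sigma^\circ$ be the point in use when frame $i$ was created, and let
$\bar\gamma$ be the product of all factors since then. The form
$w=S_{\sigma^\circ}-\bar\gamma S_{\sigma'}$ lies in $V'^*\subseteq W_i^*$, and
$|w|_{\sigma'}\leq c$. By (F1), its coordinates in frame $i$ are at most $2^{O(D_i)}$. As
$\sigma^\circ\perp U_{i-1}^*$, we get
$|w\cdot\sigma^\circ|\leq\|w\|_{\sigma^\circ}\leq2^{O(D_i)}$. Thus
$\bar\gamma\,\pi_{\sigma'}(\sigma^\circ)\leq2^{O(D_i)}$, that is,
\[
 \sigma'\geq\bar\gamma\,2^{-O(D_i)}\sigma^\circ.
\]
There are at most $d$ enlargements, so under the stated condition
$\bar\gamma\geq2^{-Y_i/4}$ and $\sigma'\geq2^{-Y_i/2}\sigma^\circ$. We shall create frames
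with margin $Y_i=T_{r+1}/2$, so (F2) follows from Lemma~\ref{lem:descent}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
Start at level $0$, with $U_0=0$. At the current level $j$, apply Lemma~\ref{lem:descent}
if $j<R$ and Lemma~\ref{lem:bottom} if $j=R$. Test whether $U_j\subseteq V$.

If it is, then $j<R$. Make the new block frame $j+1$, with scale $T_r$ and margin
$T_{r+1}/2$. Build its table and move to level $j+1$.

Otherwise, apply Lemma~\ref{lem:enlarge}. Announce the least $i\in\{1,\dots,j\}$ with
$\gamma<2^{-Y_i/(4d)}$, or that there is none. If it exists, discard frames $i,\dots,j$ and
resume at level $i-1$. If not, resume at level $j$. The remaining frames satisfy (F1) and
(F2).

We check (F3), starting with the credit. A pass at a level $j<R$ starts with credit $T^+$.
It spends $O(T_{d+1}\log\Lambda)$, including lookups and the next table, so at least half
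remains. This exceeds both the upper end of the new window and $KH_{j+1}$. At level $R$,
the credit starts above $H_{R-1}/2$ and falls by at most $\log\Lambda$ per pass. If frame
$i$ is the first one discarded, then Lemma~\ref{lem:cut} has left a credit of at least
$\log(1/\gamma)>Y_i/(4d)$. This exceeds the upper end of the current window of level $i-1$.

Next consider the marked vectors. When frame $j$ is created, $\mathcal E\subset U_j$ and
$|\phi|_\sigma=1$. After a pass at level $j$, every marked vector has $O(T_r)$-bit
coordinates in the block just produced. So does every vector later appended at a deeper
level. Since $\sigma$ grows by at most a constant factor, their $\sigma$-distances from
$U_j^*$ stay below $2^{O(T_r)}$. This is less than $2^{T^-}$ for the new window, and (F3)
follows.

Thus a further pass is always possible. But each pass increases either $j$ or $\dim V$, and
$j$ decreases only when $\dim V$ increases. Since $j\leq R$ and $\dim V<d$, there are at
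most $d(R+1)$ passes, and at most $d$ with any one frame on top. This is the desired
contradiction. The same bound shows that all constants remain bounded and that each window
shrinks only boundedly often.

Hence the feasible means project exactly onto $\conv X$. Lemma~\ref{lem:bottom} is used at
most $d$ times, and every other split or announcement has $\ell^{o(1)}$ outcomes. So there
are $\ell^{O(1/R)}$ transcripts, each with $H\ell^{O(1/R)}$ inequalities. Taking $R$ large
in terms of $n$ and $\eps$ completes the proof.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:end}

We can now deduce the main result, which we restate.

\ThMain*

\begin{proof}
Since $\delta\ZZ^n\subseteq L$, we have $\conv(G)=\conv(G\cap T)+\RR^n_{\geq0}$, where
$T=\{x\geq0:\sum_ix_i\leq n\delta\}$. The lattice $L$ has a basis with entries in
$[0,\delta]$, and $b$ may be reduced modulo $\delta$. In the coordinates of $b+L$, the
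simplex $T$ therefore has $O(\log\delta)$-bit coefficients. Apply
Proposition~\ref{prop:simplex}; the orthant needs $n$ more inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume that $P_I\neq\emptyset$. Then $P_I=P'_I+\{x:Ax\leq0\}$, where $P'$ is the
intersection of $P$ with a cube of side $2^{O(\ell)}$ \cite[Chapter 17]{Schrijver}. Adding
$1/2$ to the integer right-hand sides makes $P'$ full-dimensional without changing its
integer points. It can be covered by $O(m^{\lfloor n/2\rfloor})$ simplices spanned by its
vertices \cite[Section 1]{Zolotykh}, and these have $O(\ell)$-bit descriptions. The convex
hull of a union of polytopes $P_i$ has extension complexity at most $\sum_i(\xc(P_i)+1)$
\cite{Balas}. With Proposition~\ref{prop:simplex}, this gives the first bound.

For the second, bring a submatrix of $A$ with determinant $\pm\Delta$ to Hermite normal
form by a unimodular change of variables. All entries of $A$ are then at most $n\Delta$ in
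absolute value. By the proximity theorem \cite{CGST}, every vertex of $P_I$ is within
$(n\Delta)^{O(n)}$ of a vertex of $P$. For each of the $O(m^{\lfloor n/2\rfloor})$ vertices
of $P$, intersect $P$ with a cube of this size centred at a nearby integer point. If the
intersection is nonempty, translate the centre to the origin and delete the inequalities
that hold on the whole cube. The remaining coefficients have $O(1+\log\Delta)$ bits. Apply
the first bound to each piece, take the convex hull of the union, and add the recession
cone.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Gomory} R.~E. Gomory. Some polyhedra related to combinatorial problems.
\emph{Linear Algebra Appl.} 2 (1969), 451--558.
\bibitem{Shevchenko} V.~N. Shevchenko. On the number of extreme points in integer
programming. \emph{Kibernetika} (1981), no.~2, 133--134.
\bibitem{Zolotykh} N.~Yu. Zolotykh. On the number of vertices in integer linear programming
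problems. arXiv:math/0611356.
\bibitem{CVGMZ} A.~Yu. Chirkov, S.~I. Veselov, D.~V. Gribanov, D.~S. Malyshev,
N.~Yu. Zolotykh. An upper bound on the number of edges of a Gomory corner polyhedron.
arXiv:2611.16839.
\bibitem{Shitov} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728v2.
\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan, C.~McDiarmid. On integer points in
polyhedra. \emph{Combinatorica} 12 (1992), 27--37.
\bibitem{BHL} I.~B\'ar\'any, R.~Howe, L.~Lov\'asz. On integer points in polyhedra: a lower
bound. \emph{Combinatorica} 12 (1992), 135--142.
\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables.
\emph{Math. Oper. Res.} 8 (1983), 538--548.
\bibitem{CWZ} A.~Cevallos, S.~Weltge, R.~Zenklusen. Lifting linear extension complexity
bounds to the mixed-integer setting. arXiv:1712.02176.
\bibitem{ER} F.~Eisenbrand, T.~Rothvoss. A parameterized linear formulation of the integer
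hull. arXiv:2501.02347.
\bibitem{KSZ} M.~Kwan, L.~Sauermann, Y.~Zhao. Extension complexity of low-dimensional
polytopes. arXiv:2006.08836.
\bibitem{HrubesEps} P.~Hrube\v s. On $\eps$-sensitive monotone computations.
\emph{Comput. Complexity} 29 (2020).
\bibitem{BTN} A.~Ben-Tal, A.~Nemirovski. On polyhedral approximations of the second-order
cone. \emph{Math. Oper. Res.} 26 (2001), 193--205.
\bibitem{KP} V.~Kaibel, K.~Pashkovich. Constructing extended formulations from reflection
relations. In \emph{Proc. IPCO 2011}, 287--300.
\bibitem{HrubesDist} P.~Hrube\v s. On the nonnegative rank of distance matrices.
\emph{Inform. Process. Lett.} 112 (2012), 457--461.
\bibitem{Sonnevend} G.~Sonnevend. An ``analytical centre'' for polyhedrons and new classes of
global algorithms for linear (smooth, convex) programming. In \emph{System Modelling and
Optimization}, Springer, 1986.
\bibitem{FRT} S.~Fiorini, T.~Rothvo\ss, H.~R. Tiwary. Extended formulations for polygons.
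\emph{Discrete Comput. Geom.} 48 (2012), 658--668.
\bibitem{HrubesRandom} P.~Hrube\v s. On the complexity of computing a random Boolean function
over the reals. \emph{Theory Comput.} 16(9) (2020), 1--12.
\bibitem{Barvinok} A.~Barvinok. \emph{A Course in Convexity}. AMS, 2002.
\bibitem{SS} A.~Sch\"onhage, V.~Strassen. Schnelle Multiplikation gro\ss er Zahlen.
\emph{Computing} 7 (1971), 281--292.
\bibitem{RT} J.~H. Reif, S.~R. Tate. Optimal size integer division circuits.
\emph{SIAM J. Comput.} 19 (1990), 912--924.
\bibitem{Schoenhage} A.~Sch\"onhage. Schnelle Berechnung von Kettenbruchentwicklungen.
\emph{Acta Inform.} 1 (1971), 139--144.
\bibitem{EisenbrandRote} F.~Eisenbrand, G.~Rote. Fast reduction of ternary quadratic forms.
In \emph{Cryptography and Lattices}, LNCS 2146, 2001, 32--44.
\bibitem{NSV} A.~Novocin, D.~Stehl\'e, G.~Villard. An LLL-reduction algorithm with
quasi-linear time complexity. In \emph{Proc. STOC 2011}, 403--412.
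\bibitem{PF} N.~Pippenger, M.~J. Fischer. Relations among complexity measures.
\emph{J. ACM} 26 (1979), 361--381.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.
\bibitem{PR} R.~Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials.
\emph{C. R. Acad. Sci. Paris} 316 (1993), 573--577.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley,
1986.
\bibitem{Balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible
points. \emph{Discrete Appl. Math.} 89 (1998), 3--44.
\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, \'E.~Tardos. Sensitivity theorems in
integer linear programming. \emph{Math. Program.} 34 (1986), 251--264.
\end{thebibliography}

\end{document}
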